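# A Short Proof of Byzantine Resilience for Distributed Clustering with Redundant Data Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give one short proof of the two clustering guarantees of Bulusu, Gandikota, Mazumdar, Rawat and Varshney. In their model, at most $t$ of $m$ machines are Byzantine, any $m-t$ machines cover the data uniformly up to a factor $1+\delta$, the fusion center can access the data, and clustering subproblems are solved exactly. We view their algorithm as a nearest-point computation in a normed space, so that its analysis needs four vectors and no auxiliary lemmas. This recovers the factor $3(1+\delta)$ for k-medians and improves the factor for k-means from $10(1+\delta)$ to $9(1+\delta)$.**

## I. Introduction

Clustering asks for $k$ centers that lie close to a given dataset. The k-medians objective adds up the distances from the points to their nearest centers, and the k-means objective adds up their squares. A large dataset can be clustered in two levels. Several machines each cluster a part of it, and a fusion center (FC) then clusters the local centers, weighted by the number of points they serve.

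The analysis of this method goes back to Guha, Mishra, Motwani and O'Callaghan [1]. It compares the cost of a solution on the data with its cost on the weighted summary, once in each direction. For k-means, the comparisons are repeated with a relaxed triangle inequality, which weakens the constants (see [2, Theorem 2.1 and Corollary 2.2]).

Faulty machines can be tolerated if each point is stored several times. Gandikota, Mazumdar and Rawat [3] used such an assignment to obtain a $3(1+\delta)$-approximation for k-medians when some machines do not respond. Bulusu et al. [4] then treated Byzantine machines, whose reports are arbitrary, by discarding the reports of largest local cost. Their main result is the factor $3(1+\delta)$ for k-medians [4, Theorem III.4], accompanied by $10(1+\delta)$ for k-means [4, Theorem III.5]. The proofs follow the pattern of [1], [3]. The first uses three lemmas, and the second repeats the argument with three more. An extended account of both fault models is given in [5]. We have not consulted its proofs, and our comparisons refer to [3], [4].

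A different viewpoint is familiar from quantization and spectral clustering. There, k-means is the search for the nearest measure with $k$ atoms [6], or the nearest matrix with $k$ distinct rows, and perturbations of the input are controlled by the triangle inequality [7], [8]. Recording a representative for each data point is also the idea behind mapping coresets [9]. We borrow these ideas and apply them to the copies of the data held by the machines that the FC retains.

### A. Our Results

We work in the model of [4], in which the FC can access the data and all clustering subproblems are solved exactly.

- For the algorithm of [4], under its assignment property, we prove the factor $3^q(1+\delta)$ for sums of $q$-th powers of distances, for every $q\ge1$ (Theorem III.1). The case $q=1$ is the main theorem of [4], and the case $q=2$ strengthens its k-means theorem.
- The same argument applies to a variant that discards no machine. It gives the factor $3+2\delta$ for k-medians, provided that some nonnegative weighting of the honest machines covers the data uniformly up to $1+\delta$ (Theorem III.2).
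- For the original algorithm, with ties among local optima broken arbitrarily, the k-medians factor $3(1+\delta)$ cannot be improved (Theorem IV.1).

The first item is the purpose of the paper, and its proof does not depend on the other two.

### B. Outline and Notation

Section II fixes the model. Section III gives the algorithm, the complete proof of its guarantee, and the variant. Section IV describes the worst-case example, and Section V concludes. The two supplementary theorems are proved in the Appendix.

*Notation:* We write $[m]=\{1,\dots,m\}$ and use $|\cdot|$ for Euclidean length and for cardinality. For a finite nonempty set $C\subset\mathbb R^D$, let $C(\mathbf x)$ be a point of $C$ nearest to $\mathbf x$, with ties broken in any fixed way, and let $d(\mathbf x,C)=|\mathbf x-C(\mathbf x)|$.

## II. System Model

Fix $q\ge1$. The costs of a set of centers $C$ on a finite set $Q$ and on a weighted set $(Y,g)$ are

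$$\mathrm{cost}(Q,C)=\sum_{\mathbf x\in Q}d(\mathbf x,C)^q,\qquad \mathrm{cost}(Y,g,C)=\sum_{\mathbf y\in Y}g(\mathbf y)\,d(\mathbf y,C)^q .$$

Thus $q=1$ is k-medians and $q=2$ is k-means. Let $P\subset\mathbb R^D$ be the finite dataset, let $C^*$ be an optimal set of $k$ centers in $\mathbb R^D$, and let $\mathrm{OPT}=\mathrm{cost}(P,C^*)$.

Machine $i\in[m]$ holds $P_i\subseteq P$ and reports a set $Y_i$ of $k$ centers. An honest machine reports an optimal solution for $P_i$, so

$$\mathrm{cost}(P_i,Y_i)\le\mathrm{cost}(P_i,C^*)\qquad\text{for every honest } i. \tag{1}$$

At most $t<m$ machines are Byzantine and may report any $k$ points. The FC knows the sets $P_i$, but it does not know which machines are honest.

*Problem Statement:* We seek a bound on $\mathrm{cost}(P,\hat C)$, where $\hat C$ is the output of the FC, that holds for every choice of the Byzantine machines and their reports.

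## III. Byzantine-resilient Clustering

### A. The Data Assignment

For $\mathcal S\subseteq[m]$, let $N_{\mathcal S}(\mathbf x)$ be the number of machines in $\mathcal S$ that hold $\mathbf x$. The following hypothesis is [4, Property III.1], written one data point at a time.

**Property III.1** ($(t,\delta)$-Byzantine resilience). For the given $\delta>0$, there is a $\rho>0$ such that

$$1\le\rho\,N_{\mathcal S}(\mathbf x)\le1+\delta \tag{2}$$

for every $\mathbf x\in P$ and every $\mathcal S\subseteq[m]$ of size $m-t$.

### B. Distributed k-medians and k-means Clustering

For $q=1$ and $q=2$, the procedure below is Algorithm 1 and Algorithm 2 of [4], respectively. As in [3], weights add when several machines report the same center.

---

**Algorithm 1** Byzantine-resilient distributed clustering [4]

1. Distribute $P$ by an assignment with Property III.1.
2. Collect the reports $Y_1,\dots,Y_m$.
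3. Retain a set $\mathcal T$ of $m-t$ machines with the smallest values of $\mathrm{cost}(P_i,Y_i)$.
4. For each $i\in\mathcal T$ and $\mathbf x\in P_i$, place weight $\rho$ on $Y_i(\mathbf x)$. Call the resulting weighted set $(Y,g)$.
5. **Return** a set $\hat C$ of $k$ centers that minimizes $\mathrm{cost}(Y,g,\cdot)$.

---

The idea is to list the retained copies of the data as a single vector $X$. This vector lies within some distance $r$ both of the summary $Z$ and of a vector with at most $k$ distinct entries. Step 5 finds the vector nearest to $Z$ among those with at most $k$ distinct entries. The result is therefore within $2r$ of $Z$, and within $3r$ of $X$.

**Theorem III.1.** *Let $q\ge1$. In the model of Section II, with Property III.1 and at most $t$ Byzantines, Algorithm 1 returns centers $\hat C$ with*

$$\mathrm{cost}(P,\hat C)\le3^q(1+\delta)\,\mathrm{OPT}.$$

*In particular, the factor is $3(1+\delta)$ for k-medians and $9(1+\delta)$ for k-means.*

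*Proof.* Consider vectors $U$ with one entry $U_{i,\mathbf x}\in\mathbb R^D$ for each $i\in\mathcal T$ and $\mathbf x\in P_i$, under the norm $\|U\|=\big(\rho\sum_{i,\mathbf x}|U_{i,\mathbf x}|^q\big)^{1/q}$. Define

$$X_{i,\mathbf x}=\mathbf x,\qquad X^*_{i,\mathbf x}=C^*(\mathbf x),\qquad Z_{i,\mathbf x}=Y_i(\mathbf x),\qquad \hat Z_{i,\mathbf x}=\hat C(Y_i(\mathbf x)),$$

and let $r=((1+\delta)\mathrm{OPT})^{1/q}$. By (2), every set $\mathcal S$ of $m-t$ machines satisfies

$$\rho\sum_{i\in\mathcal S}\mathrm{cost}(P_i,C^*)=\sum_{\mathbf x\in P}\rho N_{\mathcal S}(\mathbf x)\,d(\mathbf x,C^*)^q\le r^q. \tag{3}$$

For $\mathcal S=\mathcal T$, this says $\|X-X^*\|\le r$. For a set $\mathcal R$ of $m-t$ honest machines, Step 3, (1) and (3) give, in that order,

$$\|X-Z\|^q=\rho\sum_{i\in\mathcal T}\mathrm{cost}(P_i,Y_i)\le\rho\sum_{i\in\mathcal R}\mathrm{cost}(P_i,Y_i)\le\rho\sum_{i\in\mathcal R}\mathrm{cost}(P_i,C^*)\le r^q. \tag{4}$$

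Hence $\|Z-X^*\|\le2r$. The set $(Y,g)$ consists of the entries of $Z$, each with weight $\rho$, and the entries of $X^*$ lie in $C^*$. So Step 5 gives

$$\|Z-\hat Z\|^q=\mathrm{cost}(Y,g,\hat C)\le\mathrm{cost}(Y,g,C^*)\le\|Z-X^*\|^q. \tag{5}$$

Hence $\|X-\hat Z\|\le\|X-Z\|+\|Z-\hat Z\|\le3r$. Finally, by (2) and because the entries of $\hat Z$ lie in $\hat C$,

$$\mathrm{cost}(P,\hat C)\le\sum_{\mathbf x\in P}\rho N_{\mathcal T}(\mathbf x)\,d(\mathbf x,\hat C)^q\le\|X-\hat Z\|^q\le(3r)^q.\qquad\square$$

The only outside fact used is the triangle inequality for $\|\cdot\|$. For $q=1$ it is a sum of Euclidean triangle inequalities, and for $q=2$ it is the Euclidean triangle inequality in a higher dimension. For other $q$ it follows from Minkowski's inequality.

We remark on what has been removed from the analysis in [4]. The counting of copies and the comparison with honest machines come from [3], [4] and remain, as (3) and (4). The four comparisons between local and summary costs [4, Lemmas III.2, III.3, VII.2 and VII.3] give way to two triangle inequalities among four fixed vectors. The relaxed triangle inequality [4, Lemma VII.1], whose loss produced the constant 10, is not needed, and neither is a separate proof for k-means. Finally, [4] exchanges retained Byzantines for costlier honest machines twice in each proof. Here Byzantines are handled once, by the fact that the $m-t$ smallest numbers have the smallest sum.

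### C. Clustering without Discarding Machines

Step 3 was used only to keep $Z$ close to $X$. The FC can also achieve this point by point, from the distances it already computes. For each $\mathbf x\in P$, let $z(\mathbf x)$ be the nearest of all centers reported by machines that hold $\mathbf x$. Consider the variant of Algorithm 1 that replaces Steps 3 and 4 by placing weight $1$ on $z(\mathbf x)$ for each $\mathbf x\in P$. For this variant, the weaker assignment condition introduced for stragglers in [3] suffices.

**Theorem III.2.** *Let $q\ge1$. In the model of Section II, suppose in place of Property III.1 that there are weights $b_i\ge0$ on the honest machines with*

$$1\le\sum_{i\text{ honest}:\ \mathbf x\in P_i}b_i\le1+\delta\qquad\text{for all }\mathbf x\in P. \tag{6}$$

*Then the variant returns $\hat C$ with $\mathrm{cost}(P,\hat C)\le\big(1+2(1+\delta)^{1/q}\big)^q\,\mathrm{OPT}$. For k-medians, the factor is $3+2\delta$.*

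The FC does not need to know the weights $b_i$.

## IV. Construction of a Worst-Case Assignment

We now show that the short proof loses nothing for k-medians. The example has a large group of points near $0$ and a small, more heavily replicated group near $1$. Each copy from the small group shares a machine with a copy from the large group. This doubles the weight of the small group in the summary, which is just enough to attract the final center.

**Theorem IV.1.** *Let $q=k=D=1$, and fix $\delta>0$, an integer $t\ge0$ and $c<3(1+\delta)$. There are a dataset, an assignment with Property III.1 to some number $m$ of honest machines, and a choice of optimal local reports, for which Algorithm 1 gives $\mathrm{cost}(P,\hat C)>c\cdot\mathrm{OPT}$.*

## V. Conclusion

In this paper, we derived both clustering guarantees of [4], under their original hypotheses, from one nearest-point argument. The resulting k-medians constant is the best possible for that algorithm with arbitrary tie-breaking. The k-means constant improves to $9(1+\delta)$, and we do not know whether it is optimal. It would also be of interest to find an equally short analysis when the FC cannot access the data.

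## References

[1] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan, "Clustering data streams," in *Proc. 41st IEEE Symposium on Foundations of Computer Science (FOCS)*, 2000, pp. 359–366.

[2] S. Guha, Y. Li, and Q. Zhang, "Distributed partial clustering," in *Proc. 29th ACM Symposium on Parallelism in Algorithms and Architectures (SPAA)*, 2017, pp. 143–152.

[3] V. Gandikota, A. Mazumdar, and A. S. Rawat, "Reliable distributed clustering with redundant data assignment," in *Proc. IEEE International Symposium on Information Theory (ISIT)*, 2020, pp. 2556–2561. arXiv:2002.08892.

[4] S. Bulusu, V. Gandikota, A. Mazumdar, A. S. Rawat, and P. K. Varshney, "Byzantine resilient distributed clustering with redundant data assignment," in *Proc. IEEE International Symposium on Information Theory (ISIT)*, 2021. Numbering follows the version with the appendix.

[5] S. Bulusu, V. Gandikota, A. Mazumdar, A. S. Rawat, and P. K. Varshney, "Robust distributed clustering with redundant data assignment." Available: https://mazumdar.ucsd.edu/Byzantine_Clustering_v2.pdf

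[6] D. Pollard, "Quantization and the method of k-means," *IEEE Transactions on Information Theory*, vol. 28, no. 2, pp. 199–205, 1982.

[7] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *The Annals of Statistics*, vol. 43, no. 1, pp. 215–237, 2015.

[8] C. Boutsidis, A. Zouzias, and P. Drineas, "Random projections for k-means clustering," in *Advances in Neural Information Processing Systems 23*, 2010.

[9] M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni, "Distributed balanced clustering via mapping coresets," in *Advances in Neural Information Processing Systems 27*, 2014.

## VI. Appendix

### A. Missing Proof from Section III-C

*Proof of Theorem III.2.* Index vectors by $\mathbf x\in P$, with norm $\|U\|=(\sum_{\mathbf x}|U_{\mathbf x}|^q)^{1/q}$. Let $X,X^*,Z,\hat Z$ have entries $\mathbf x$, $C^*(\mathbf x)$, $z(\mathbf x)$, $\hat C(z(\mathbf x))$, respectively. Then $\|X-X^*\|^q=\mathrm{OPT}$.

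We have $|\mathbf x-z(\mathbf x)|\le d(\mathbf x,Y_i)$ whenever $\mathbf x\in P_i$. The lower bound in (6), then (1), then the upper bound in (6) give

$$\|X-Z\|^q\le\sum_{i\text{ honest}}b_i\,\mathrm{cost}(P_i,Y_i)\le\sum_{i\text{ honest}}b_i\,\mathrm{cost}(P_i,C^*)\le(1+\delta)\mathrm{OPT}.$$

The summary consists of the entries of $Z$ with unit weights, so (5) holds again. Therefore

$$\mathrm{cost}(P,\hat C)^{1/q}\le\|X-\hat Z\|\le2\|X-Z\|+\|X-X^*\|\le\big(1+2(1+\delta)^{1/q}\big)\mathrm{OPT}^{1/q}.\qquad\square$$

### B. Missing Proof from Section IV

*Proof of Theorem IV.1.* Take an integer $b>\max(t,1)$ so large that $a=\lfloor(1+\delta)(b-t)\rfloor\ge b$, and put $\eta=b^{-2}$. Let $P$ consist of $3a-2$ distinct *left* points in $[0,\eta]$ and $b$ distinct *right* points in $[1-\eta,1]$.

Make $b$ copies of each left point and $a$ copies of each right point. Form $ab$ machines that each hold one right copy and one left copy. Give each of the remaining $2ab-2b$ left copies its own machine. After any $t$ machines are deleted, each point is held by at least $b-t$ and at most $a$ machines. Hence Property III.1 holds with $\rho=1/(b-t)$.

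Let each two-point machine report its right point, and each one-point machine its only point. All these reports are optimal. Only the two-point machines have positive cost, and there are $ab>t$ of them, so Step 3 discards $t$ of these.

The summary then has weight $2\rho(ab-t)$ on the right and the smaller weight $2\rho(ab-b)$ on the left. Every weighted median is therefore at least $1-\eta$. Bounding OPT by the cost of the center $0$, we obtain

$$\frac{\mathrm{cost}(P,\hat C)}{\mathrm{OPT}}\ge\frac{(3a-2)(1-2\eta)}{b+(3a-2)\eta}.$$

As $b\to\infty$, we have $a/b\to1+\delta$, so the right-hand side tends to $3(1+\delta)$ and eventually exceeds $c$. $\square$
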